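# Limits of Variational Bounds for Marginal MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational upper bounds for marginal MAP can be tightened by optimizing their weights and enlarging their regions. We determine how far this can go on trees. Consider the best bound built from conditional entropies of at most $k$ variables, with regions and weights tuned to the instance. On a hidden Markov chain of length $n$ with $d\ge 3$ states, its worst-case gap is $\Theta(n\log d/k)$. For binary variables the gap is instead $\Theta(n/k^3)$. No other tree is worse by more than a constant factor. For large $d$ and $k$ the leading constant is $1/2$, and no valid function of the local entropies, concave or not, improves it. We also identify worst-case optimal tree-reweighted weights, and show that branch-and-bound with any of these bounds can need exponentially many nodes. All results are unconditional.

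## 1 INTRODUCTION

Variational methods replace inference in a graphical model by an optimization over small marginals. Their accuracy is controlled by the size of the regions on which marginals are kept. For *sum-inference* and *max-inference*, regions of size treewidth plus one are exact, so pairs suffice on a tree.

*Marginal MAP*, which maximizes over some variables after summing out the others, behaves differently. Liu and Ihler (2011a) gave it a variational form and a tree-reweighted (TRW) upper bound. Their bound is loose even on their running example, the hidden Markov chain of Fig. 1. They proposed two remedies: optimizing the weights, and passing to higher order cliques. Both are now part of standard solvers (Marinescu et al., 2014; Ping et al., 2015). To our knowledge, the accuracy they can reach has not been determined, even on this chain.

```
max:   b1    b2    b3          bn
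       |     |     |           |
sum:   a1 -- a2 -- a3 -- ... - an
```
*Figure 1: The hidden Markov chain of length n.*

In this paper, we find the worst-case gap of the best bound with regions of size $k$, up to absolute constants. The answer changes between two and three states. With three states, constant additive error requires regions containing a constant fraction of the model, and tuning the weights gains only a constant factor. With two states, tuning improves the gap from order $n/k$ to order $n/k^3$, so regions of size $\Theta(n^{1/3})$ are necessary and sufficient. We then relate these results to the original TRW bound and to search.

## 2 BACKGROUND

We consider pairwise models $p(x)\propto\exp\theta(x)$ on a graph $G=(V,E)$, where
$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{(ij)\in E}\theta_{ij}(x_i,x_j)$$
and each variable has $d$ states. Logarithms are natural.

### 2.1 MARGINAL MAP

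The nodes are split into sum nodes $A$ and max nodes $B$, and we write $a=x_A$ and $b=x_B$. Let $G_A$ be the subgraph induced by $A$. Edges joining $A$ to $B$ are *crossing edges*. The marginal MAP value is
$$\Phi_{AB}(\theta)=\max_b Q(b),\qquad Q(b)=\log\sum_a \exp\theta(a,b).$$
Nonnegativity of the KL divergence gives, for every distribution $q$,
$$\mathbb E_q[\theta]+H_q(a|b)\le\Phi_{AB}(\theta).\tag{1}$$
Equality holds if $q(b)$ is supported on maximizers of $Q$ and $q(a|b)=p(a|b)$ (Liu and Ihler, 2011a, Theorem 4.1). We call such a $q$ *optimal*.

### 2.2 VARIATIONAL UPPER BOUNDS

Upper bounds replace $H(a|b)$ by a local surrogate. For $k\ge2$, a *level-$k$ entropy* is an expression
$$\hat H=\sum_t\kappa_t\,H(x_{U_t}|x_{W_t}),\qquad \kappa_t\ge0,\quad |U_t\cup W_t|\le k.\tag{2}$$
The sets $U_t,W_t$ need not be connected in $G$, and the number of terms is unrestricted. We call $\hat H$ *valid* if $\hat H(q)\ge H_q(a|b)$ for every distribution $q$.

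Let $\mathbb L_k$ be the set of families $\tau=\{\tau_R:|R|\le k\}$ of marginals that agree on intersections. By (1), each valid $\hat H$ gives an upper bound
$$\hat\Phi(\theta)=\max_{\tau\in\mathbb L_k}\ \langle\theta,\tau\rangle+\hat H(\tau)\ \ge\ \Phi_{AB}(\theta).\tag{3}$$

The TRW entropy of Liu and Ihler is valid and has level 2. The form (2) also covers conditional entropy decompositions (Globerson and Jaakkola, 2007) and the duals of weighted mini-bucket elimination (Dechter and Rish, 2003; Liu and Ihler, 2011b) and generalized dual decomposition (Ping et al., 2015, Theorem 4.2). These methods usually enforce fewer consistency constraints than $\mathbb L_k$, which can only loosen the bound.

## 3 THE WORST-CASE GAP

Let $\Phi_k(\theta)$ be the infimum of (3) over all valid level-$k$ entropies, so that regions and weights are chosen after seeing $\theta$. Define
$$\gamma(n,k,d)=\sup_\theta\ \big[\Phi_k(\theta)-\Phi_{AB}(\theta)\big],$$
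where $\theta$ ranges over models on the chain of Fig. 1. Our main result is the following.

**Theorem 3.1.** *Let $d\ge2$, $k\ge2$ and $n\ge4k$.*

*(i) With absolute implied constants,*
$$\gamma(n,k,d)=\begin{cases}\Theta(n/k^3)& d=2,\\ \Theta(n\log d/k)& d\ge3.\end{cases}$$
*The same holds for the worst case over all trees with $n$ crossing edges.*

*(ii) As $k$, $d$ and $n/k$ tend to infinity, $\gamma(n,k,d)=(\tfrac12+o(1))\,n\log d/k$.*

*Proof.* The lower bounds in (i) are Theorems 4.2 and 4.3. The upper bounds are Theorem 5.3 when $d=2$ and $k\ge20$, and Theorem 5.1(i) otherwise. Part (ii) combines Corollary 4.5 with Theorem 5.1(ii). □

Earlier negative results concern computation. Marginal MAP is NP-hard on polytrees (Park and Darwiche, 2004) and on ternary trees (de Campos, 2013). This does not account for Theorem 3.1, because trees with a fixed number of states admit a fully polynomial approximation scheme (de Campos, 2011). Constant additive error on the ternary chain is therefore attainable in polynomial time, while (3) needs tables of size $3^{\Omega(n)}$ to guarantee it.

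The theorem does not cover the truncated Bethe entropy, which is not valid in our sense. Nor does it cover methods that propagate sets of messages, such as that of Mauá and de Campos (2012).

## 4 HARD INSTANCES

Our instances consist of $N=\lfloor n/L\rfloor$ copies of a *block*, which is a hidden Markov chain of length $L$. The copies are joined by edges with zero potential, and leftover nodes are pinned to one state.

We bound (3) from below by evaluating it at the marginals of a true distribution $q$. The results therefore persist if $\mathbb L_k$ is replaced by the exact marginal polytope.

We use hard constraints freely, including to forbid unused states. Each $q$ that we substitute into (3) satisfies them. Replacing $-\infty$ by $-M$ thus leaves its objective value unchanged, while $\Phi_{AB}$ converges as $M\to\infty$. So the bounds on $\gamma$ hold for finite potentials too.

The first step reduces the problem to hiding information from small sets of leaves.

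**Lemma 4.1.** *Suppose a block of length $L$ has an optimal distribution under which*
$$I(a_i;b\,|\,b_S)\ge\delta\qquad\text{for all } i\text{ and all }|S|\le k-1.$$
*Then $\gamma(n,k,d)\ge\lfloor n/L\rfloor\,\delta$.*

*Proof.* Let $q$ be the product of these distributions over the blocks. It is optimal for the whole chain. Let $\hat H$ be a valid level-$k$ entropy, and split each term as
$$H(x_U|x_W)=H(x_U|x_W,b)+I(x_U;b\,|\,x_W).$$
The weighted sum of the first parts is $\mathbb E_b\hat H(q(\cdot|b))$. By validity at each clamped distribution $q(\cdot|b)$, this is at least $H_q(a|b)$. By independence, each second part is a sum of nonnegative contributions from the blocks.

Say that term $t$ *opens* block $\beta$ if $U_t$ contains a sum node $i(t,\beta)$ of $\beta$ and $W_t$ contains no sum node of $\beta$. Write $b^\beta$ for the leaves of $\beta$. Keeping only the contributions of opening terms, and using equality in (1),
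$$\hat\Phi(\theta)-\Phi_{AB}(\theta)\ \ge\ \sum_\beta\ \sum_{t\text{ opens }\beta}\kappa_t\,I\big(a_{i(t,\beta)};\,b^\beta\,\big|\,b_{W_t\cap\beta}\big).\tag{4}$$
Each mutual information here is at least $\delta$.

Now apply validity to the distribution in which all sum nodes of $\beta$ equal one fair bit and all other variables are constant. There $H(a|b)=\log2$. A term of (2) equals $\log 2$ if it opens $\beta$ and is zero otherwise. Hence $\sum_{t\text{ opens }\beta}\kappa_t\ge1$ for every $\beta$. □

To verify the hypothesis, take an event determined by $a_i$ and let $\eta(b)$ be its probability given $b$. Data processing and Pinsker's inequality give
$$I(a_i;b\,|\,b_S)\ge2\,\mathbb E\,\mathrm{Var}(\eta(b)\,|\,b_S).\tag{5}$$

**Three or more states.** We use a block with a single marked leaf. The position of the mark affects every sum node, but a small region is likely to miss it.

**Theorem 4.2.** *For $d\ge3$, $\ \gamma(n,k,d)\ge\frac1{16}\lfloor n/(4k)\rfloor\lfloor\log_3d\rfloor$.*

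*Proof.* Let $L=4k$, $a_j\in\{-,0,+\}$ and $b_j\in\{0,1\}$. Allow only the consecutive pairs
$$(a_j,a_{j+1})\in\{(-,-),\ (-,0),\ (0,+),\ (+,+)\}.$$
The possible sequences are all $-$, all $+$, and the *step at $j$* for $1\le j\le L$, which is $-$ before $j$, $0$ at $j$ and $+$ after $j$.

Call $j$ *marked* if $b_j=1$. An unmarked $j$ forbids $a_j=0$. A marked $j$ forbids $a_j=-$ if $j\le 2k$, and forbids $a_j=+$ if $j>2k$. The sequences consistent with $b$ are as follows.

| Marks | Consistent sequences |
|---|---|
| none | all $-$; all $+$ |
| left half only | all $+$; the step at the first mark |
| right half only | all $-$; the step at the last mark |
| both halves | none |

Thus $\max Q=\log2$. Placing one mark uniformly at random, and drawing $a$ from $p(a|b)$, gives an optimal distribution.

Let $i\le2k$ and $\eta(b)=\Pr(a_i=-\,|\,b)$. Then $\eta=1$ if the mark is in the right half, and $\eta\le\frac12$ if it is in the left half. For $|S|<k$, each of these two cases occurs together with $b_S=0$ with probability at least $\frac14$. Therefore
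$$\mathbb E\,\mathrm{Var}(\eta|b_S)\ge\min_c\ \tfrac14(1-c)^2+\tfrac14(c-\tfrac12)_+^2=\tfrac1{32}.$$
The case $i>2k$ is symmetric. By (5), Lemma 4.1 applies with $\delta=1/16$.

For general $d$, superimpose $\lfloor\log_3d\rfloor$ independent copies, so that each variable is a tuple. The mutual informations add. □

**Two states.** Here we use a block with $2k+1$ optimal configurations, each inducing a slightly different posterior on one hidden bit.

**Theorem 4.3.** $\gamma(n,k,2)\ge\lfloor n/(2k)\rfloor/(288k^2)$.

*Proof.* Write $f(u)=\log(1+e^u)$ and $\sigma=f'$. Let $L=2k$ and $c_j=f(j/L)-f((j-1)/L)$, which increases with $j$. Force $a_1=\dots=a_L\in\{0,1\}$, and give the $j$th crossing edge the potential $b_j(a_j/L-c_j)$. If $b$ has $t$ ones, then
$$Q(b)=f(t/L)-\sum_jb_jc_j\le\log2,$$
with equality when the ones come first. Take the optimal distribution that is uniform on these $L+1$ configurations. Then $\Pr(a_i=1|b)=\sigma(t/L)$.

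For $|S|<k$, the value of $b_S$ reveals only which of at most $k$ runs of consecutive integers contains $t$. If the runs have lengths $n_r$, then
$$\mathbb E\,\mathrm{Var}(t|b_S)=\sum_r\frac{n_r(n_r^2-1)}{12(L+1)}\ge\sum_r\frac{n_r-1}{2(L+1)}\ge\frac14.$$
Since $\sigma'\ge1/6$ on $[0,1]$, (5) lets us take $\delta=2\cdot(6L)^{-2}\cdot\frac14=1/(288k^2)$. □

### 4.1 BEYOND CONCAVITY

One might hope to do better with signed coefficients, non-Shannon inequalities, or nonlinear combinations of entropies. The next result excludes all of these for $d\geq 8$. It uses two distributions that are locally identical up to relabeling, in the manner of Cai et al. (1992).

**Theorem 4.4.** *Let $\mathbb F$ be a finite field with $|\mathbb F|^{2D+1}\le d$. Suppose $g_1,\dots,g_L\in\mathbb F^D$ still span $\mathbb F^D$ after any $k$ of them are deleted. There is a model on the chain such that, for every valid $\hat H$ that is a function of the entropies $\{H(x_R):|R|\le k\}$,*
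$$\hat\Phi(\theta)-\Phi_{AB}(\theta)\ge\lfloor n/L\rfloor\,D\log|\mathbb F|.$$

*Proof.* Let $a_i=(s,r_i,c_i)\in\mathbb F^D\times\mathbb F^D\times\mathbb F$, with $s$ constrained to be equal along the block. With the convention $r_0=0$, impose
$$c_i=b_i,\qquad r_i=r_{i-1}+c_ig_i,\qquad r_L=s.$$
These are node and edge constraints. Every $b\in\mathbb F^L$ has exactly one completion, so $\Phi_{AB}=0$. Let $q$ be uniform on the feasible configurations.

Define a second distribution $q'$ on the block. Draw $s$ uniformly, and independently draw $b'$ uniformly subject to $\sum_ib_i'g_i=0$. Put $a_i'=(s,\sum_{j\le i}b_j'g_j,b_i')$. Then $H_{q'}(a|b)=D\log|\mathbb F|$.

A set $R$ of at most $k$ nodes involves a set $P$ of at most $k$ positions. By hypothesis there is a linear map $e:\mathbb F^D\to\mathbb F^L$ with $e_i=0$ for $i\in P$ and $\sum_ie_i(s)g_i=s$. The vector $b=b'+e(s)$ is uniform on $\mathbb F^L$, so together with its completion $a$ it has law $q$. For $i\in P$,
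$$b_i=b_i',\qquad a_i=a_i'+\Big(0,\ \sum_{j\le i}e_j(s)g_j,\ 0\Big).$$
The second relation is a bijection of the state space, since $s$ is a coordinate of $a_i'$. Hence $H_q(x_R)=H_{q'}(x_R)$.

These equalities pass to products over the blocks. On the whole chain,
$$\hat\Phi(\theta)\ge\hat H(q)=\hat H(q')\ge H_{q'}(a|b)=\lfloor n/L\rfloor D\log|\mathbb F|.\qquad\square$$

Taking $D=1$, $\mathbb F=\mathbb F_2$, $g_i=1$ and $L=k+1$ gives a gap of $\lfloor n/(k+1)\rfloor\log2$ with eight states. Larger $D$ gives the sharp constant.

**Corollary 4.5.** *As $k,d,n/k\to\infty$, there are models on the chain on which every $\hat H$ as in Theorem 4.4 has gap at least $(\frac12-o(1))\,n\log d/k$.*

*Proof.* Fix $D$, and let $|\mathbb F|$ be the largest power of two with $|\mathbb F|^{2D+1}\le d$. For large $d$ we can choose $D^2$ distinct elements $\alpha\in\mathbb F$. Put $M=D^2-D+1$, and list each vector $(1,\alpha,\dots,\alpha^{D-1})$ exactly $\lfloor k/M\rfloor+1$ times.

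Any $D$ distinct vectors in the list form a basis. To destroy spanning one must therefore delete all copies of $M$ vectors, which takes more than $k$ deletions. Since $L\le kD^2/M+D^2$, the gap divided by $n\log d/k$ has limit inferior at least
$$\frac{D}{2D+1}\cdot\frac{D^2-D+1}{D^2}.$$
This tends to $1/2$ as $D\to\infty$. □

## 5 MATCHING GUARANTEES

We now construct entropies that attain these rates. Each is valid by the chain rule and the fact that conditioning reduces entropy. When $G_A$ is a forest, we root its components and write $\mathrm{pa}(i)$ for the parent of $i$, with $a_{\mathrm{pa}(i)}=0$ at a root.

### 5.1 ANY NUMBER OF STATES

We use the standard fact that consistent marginals on a junction tree extend to a joint distribution that is Markov on that junction tree.

**Theorem 5.1.** *There are valid level-$k$ entropies, independent of $\theta$, for which $\hat\Phi(\theta)-\Phi_{AB}(\theta)$ is at most*

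*(i) $2n\log d/(k-1)$ on any tree with $n$ crossing edges;*

*(ii) $n\log d/(2(k-2))$ on the hidden Markov chain, for $k\ge3$.*

*Proof.* (i) Process the sum nodes from the leaves upward. Add $i$ to a set $C$ if its subtree has at least $k-1$ crossing edges after the subtrees of earlier members of $C$ are removed. Then $|C|\le n/(k-1)$, and each component $P$ of $G_A-C$ has at most $k-2$ adjacent max variables $y_P$. Take
$$\hat H=\sum_{i\in C}H(a_i)+\sum_P\sum_{i\in P}H(a_i|a_{\mathrm{pa}(i)},y_P).$$
Since $G$ is a tree, the regions $(a_i,a_{\mathrm{pa}(i)},y_P)$ and the edges they do not cover form a junction tree. Let $q$ be the Markov extension of $\tau\in\mathbb L_k$ on it.

Under $q$, the terms of $P$ sum to $H(a_P|z_P,y_P)$, where $z_P$ is the parent variable of the top node of $P$. Let $C_P$ be the members of $C$ whose parent lies in $P$. The components are independent given $(a_C,b)$, and each depends only on its neighbors, so
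$$H_q(a|b)\ge\sum_PH(a_P|z_P,y_P,a_{C_P})\ge\sum_PH(a_P|z_P,y_P)-|C|\log d.$$
Thus $\hat H(\tau)\le H_q(a|b)+2|C|\log d$, and (1) gives the claim.

(ii) Let $w=k-2$. Split the leaves into consecutive groups $y_1,\dots,y_N$, where $N=\lceil n/w\rceil$ and leaf $i$ is in group $j(i)=\lceil i/w\rceil$. With $a_0$ constant, let $\hat H$ be the average of
$$H_\to=\sum_{i=1}^nH(a_i|a_{i-1},y_{j(i)}),\qquad H_\leftarrow=H(a_n|y_N)+\sum_{i=2}^nH(a_{i-1}|a_i,y_{j(i)}).$$
Let $q$ be the Markov extension of $\tau$ on the junction chain with regions $(a_{i-1},a_i,y_{j(i)})$. For $j<N$, the variable $s_j=a_{jw}$ separates $(a_{\le jw},y_{\le j})$ from $(a_{\ge jw},y_{>j})$.

Put $X_j=(a_i:j(i)=j)$. The Markov property gives $H_\to=\sum_jH(X_j|X_{<j},y_{\le j})$, so
$$H_\to-H_q(a|b)=\sum_{j<N}I(X_j;y_{>j}|X_{<j},y_{\le j})\le\sum_{j<N}I(X_{\le j};y_{>j}|y_{\le j})=\sum_{j<N}I(s_j;y_{>j}|y_{\le j}).$$
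Put $X_j'=(a_{i-1}:j(i)=j)$, and add $a_n$ to $X_N'$. Likewise $H_\leftarrow=\sum_jH(X_j'|X'_{>j},y_{\ge j})$, so
$$H_\leftarrow-H_q(a|b)=\sum_{j>1}I(X'_j;y_{<j}|X'_{>j},y_{\ge j})\le\sum_{j>1}I(X'_{\ge j},y_{\ge j};y_{<j})=\sum_{j<N}I(s_j;y_{\le j}).$$
The two bounds add to $\sum_{j<N}I(s_j;b)\le n\log d/w$. Halving and applying (1) completes the proof. □

In (ii), the two directions share a single budget of $\log d$ at each cut. The resulting factor $\sqrt d$ parallels the loss of ellipsoidal bounds on the joint spectral radius (Ando and Shih, 1998).

### 5.2 BINARY VARIABLES

The cubic rate has two sources. At a single sum node, $O(K)$ well-chosen max variables leave an error of order $K^{-2}$. This is the exponent for quantizing a binary-input channel (Tal, 2017; Kartowsky and Tal, 2019), although here we may only select coordinates, and a joint distribution need not exist. The third factor of $K$ comes from amortization. We show that a node incurs error only to the extent that it weakens the influence of the max variables on its parent.

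Recall that $f(u)=\log(1+e^u)$ and $\sigma=f'$, so $\sigma'=\sigma(1-\sigma)$. Fix an integer $K\ge1$. Given an affine function
$$z(b)=u_0+\sum_{j=1}^mw_jb_j,\qquad w_j\ge0,$$
put $u_j=u_0+w_1+\dots+w_j$ and $I_j=[u_{j-1},u_j]$, and define
$$\ell[z](b)=f(u_0)+\sum_jb_j\int_{I_j}\sigma,\qquad \Delta[z]=\sum_j\frac1{(1+Kw_j)^2}\int_{I_j}\sigma'.$$
The affine function $\ell[z]$ agrees with $f(z(b))$ at the configurations $b^{(t)}$ consisting of $t$ ones followed by zeros.

**Lemma 5.2.** *Suppose consistent marginals of binary variables $(a,b_S)$ are given for all $|S|\le4K+5$, where $a$ is a single variable. Then some such $S$ satisfies*
$$\mathbb E[a\,z(b)]+H(a|b_S)\le\mathbb E\,\ell[z](b)+307\,\Delta[z]/K^2.$$

The expectations involve only pairs $(a,b_j)$, so they are well defined.

*Proof.* **Step 1: an integral formula.** The binary entropy of $\eta$ equals $\inf_u\{f(u)-\eta u\}$, and hence equals
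$$f(u_0)-\eta u_0-\int_{u_0}^\infty(\eta-\sigma)_+\,du-\int_{-\infty}^{u_0}(\sigma-\eta)_+\,du.$$
This is a form of the representation of Schervish (1989).

Add constants $b_0=1$ and $b_{m+1}=0$, with $I_0=(-\infty,u_0]$ and $I_{m+1}=[u_m,\infty)$. Let $\eta_S=\Pr(a=1|b_S)$, and set
$$g_j(t)=\mathbb E[b_j(a-t)],\qquad G_S(t)=\mathbb E(\eta_S-t)_+.$$
Averaging the representation over $\eta=\eta_S$ gives
$$\mathbb E[a\,z]+H(a|b_S)-\mathbb E\,\ell[z]=\sum_{j=0}^{m+1}\int_{I_j}(g_j-G_S)(\sigma(u))\,du.\tag{6}$$
For $j\in S\cup\{0,m+1\}$ we have $g_j(t)=\mathbb E[b_j(\eta_S-t)]\le G_S(t)$. These indices contribute at most zero to (6).

**Step 2: removing a few long intervals.** Define the measure $\lambda(Y)=\int_Y\sqrt{\sigma'}\,du$. We find $S_1\subseteq\{1,\dots,m\}$ with $|S_1|\le K+1$ such that the union $Y$ of the other intervals among $I_1,\dots,I_m$ satisfies
$$\lambda(Y)^2\le307\,\Delta[z].\tag{7}$$
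Call $I_j$ *short* if $w_j\le1/K$, and *long* otherwise. Split $Y=Y_{\rm s}\cup Y_{\rm l}$ and $\Delta[z]=\Delta_{\rm s}+\Delta_{\rm l}$ accordingly.

For the short intervals, substitute $y=2\arcsin\sqrt{\sigma(u)}\in(0,\pi)$. Then $dy=\sqrt{\sigma'}\,du$ and $\sigma'du=\frac12\sin y\,dy$. A set of given length minimizes the integral of $\sin y$ by lying at the two ends of $(0,\pi)$. Hence
$$4\Delta_{\rm s}\ge\int_{Y_{\rm s}}\sigma'\ge\int_0^{\lambda(Y_{\rm s})/2}\sin y\,dy\ge\frac{\lambda(Y_{\rm s})^2}{4\pi}.$$

If there are at most $K$ long intervals, put them all in $S_1$. Otherwise let $r$ be least such that $[-r,r]$ contains at least $K$ long intervals, and let $S_1$ index the long intervals meeting $(-r,r)$. Fewer than $K$ lie inside $(-r,r)$, and at most two others meet it, so $|S_1|\le K+1$. Since $\sigma'(u)\le e^{-|u|}$, we get $\lambda(Y_{\rm l})^2\le16e^{-r}$.

A long interval satisfies $1+Kw_j\le2Kw_j$. Cauchy–Schwarz gives $w_j^2\le\int_{I_j}\sigma'\cdot\int_{I_j}1/\sigma'$. Sum over $K$ long intervals inside $[-r,r]$ and use Cauchy–Schwarz again:
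$$\Delta_{\rm l}\ge\frac1{4K^2}\sum_j\frac1{\int_{I_j}1/\sigma'}\ge\frac1{4\int_{-r}^r1/\sigma'}=\frac1{16(r+\sinh r)}\ge\frac{e^{-r}}{16}.$$
In both cases $\lambda(Y_{\rm l})^2\le256\Delta_{\rm l}$. Therefore $\lambda(Y)^2\le(16\pi+256)(\Delta_{\rm s}+\Delta_{\rm l})$, which gives (7).

**Step 3: adding tangents.** If $\lambda(Y)=0$, then $S=S_1$ suffices. Otherwise let $\epsilon=\lambda(Y)/K$. The set $Y$ is a union of at most $K+2$ intervals. Cut it into cells of $\lambda$-measure at most $\epsilon$, with at most $K+2(K+2)$ endpoints in total.

The function $G=\max_{0\le j\le m+1}g_j$ is convex, and every line $g_j$ has slope in $[-1,0]$. At each endpoint $u$, select a line $g_j$ attaining $G(\sigma(u))$. Let $S$ consist of $S_1$ and the selected indices other than $0$ and $m+1$. Then $|S|\le4K+5$, and $G_S$ dominates every selected line.

Consider a cell with image $[t_1,t_2]$ under $\sigma$. Let $\mu\ge0$ be the increase in slope between its two selected lines. The slopes of $G$ on $(t_1,t_2)$ lie between those two slopes, so
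$$G(t)-G_S(t)\le\mu\min(t-t_1,\,t_2-t).$$
In the variable $t$ we have $du=dt/(t(1-t))$ and $d\lambda=dt/\sqrt{t(1-t)}$. If $t\le\frac12$, then
$$\frac{t-t_1}{\sqrt{t(1-t)}}\le\int_{t_1}^t\frac{dt'}{\sqrt{t'(1-t')}}\le\epsilon.$$
If $t\ge\frac12$, the same bound holds for $t_2-t$. The cell therefore contributes at most $\mu\epsilon\int d\lambda\le\mu\epsilon^2$ to (6).

By convexity of $G$, the values $\mu$ sum to at most 1. So (6) is at most $\epsilon^2$, and (7) completes the proof. □

A binary model is *attractive* if, up to a constant,
$$\theta(x)=\sum_ih_ix_i+\sum_{(ij)\in E}J_{ij}x_ix_j,\qquad J_{ij}\ge0.$$
Every binary tree becomes attractive after swapping state labels as needed from the root outward. The next theorem also allows cycles through the max nodes.

**Theorem 5.3.** *Suppose a binary model is attractive, $G_A$ is a forest, and there are $n$ crossing edges. If $K\ge1$ is an integer and $k\ge8K+12$, then*
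$$\Phi_k(\theta)-\Phi_{AB}(\theta)\le307\,n/K^3.$$

*Proof.* For each $i\in A$, let $\kappa_i$ be a distribution on sets $S\subseteq B$ with $|S|\le k-2$. The entropy $\sum_{i,S}\kappa_i(S)H(a_i|a_{\mathrm{pa}(i)},b_S)$ is valid. It is continuous and concave in $\tau$ and linear in $\kappa$, so the minimax theorem gives
$$\Phi_k(\theta)\le\max_{\tau\in\mathbb L_k}\Big\{\langle\theta,\tau\rangle+\sum_{i\in A}\min_{|S|\le k-2}H(a_i|a_{\mathrm{pa}(i)},b_S)\Big\}.\tag{8}$$
Fix $\tau$, and number the max nodes $1,\dots,m$ so that $\beta_j=\tau(b_j=1)$ is nonincreasing.

**Linearized messages.** Write $J_i=J_{i,\mathrm{pa}(i)}$, with $J_i=0$ at a root, and let $J_{ij}=0$ for non-edges. Define affine functions of $b$, from the leaves upward, by
$$z_i=h_i+\sum_{j\in B}J_{ij}b_j+\sum_{c:\,\mathrm{pa}(c)=i}M_c,\qquad M_i=\ell[z_i+J_i]-\ell[z_i].\tag{9}$$
Let $w_{ij}$ be the coefficient of $b_j$ in $z_i$, and $I_{ij}$ the corresponding interval. The coefficient of $b_j$ in $M_i$ is
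$$w'_{ij}=\int_{I_{ij}}\big(\sigma(u+J_i)-\sigma(u)\big)\,du\ge0.$$
By induction $w_{ij}=J_{ij}+\sum_cw'_{cj}\ge0$, so (9) is well defined.

For each value $\alpha\in\{0,1\}$ of $a_{\mathrm{pa}(i)}$ with positive probability, apply Lemma 5.2 to $z_i+\alpha J_i$ and the marginals conditioned on $a_{\mathrm{pa}(i)}=\alpha$. Let $S_i$ be the union of the resulting sets, so that $|S_i|\le8K+10\le k-2$. Put $\Delta_i=\Delta[z_i]+\Delta[z_i+J_i]$. Averaging over $\alpha$ gives
$$\mathbb E[a_i(z_i+J_ia_{\mathrm{pa}(i)})]+H(a_i|a_{\mathrm{pa}(i)},b_{S_i})\le\mathbb E\,\ell[z_i]+\mathbb E[a_{\mathrm{pa}(i)}M_i]+307\Delta_i/K^2.$$
When we sum over $i$, the terms involving the $M_i$ cancel. Let $\theta_B$ be the part of $\theta$ that involves only max nodes. Adding its expectation to both sides, we obtain
$$\langle\theta,\tau\rangle+\sum_iH(a_i|a_{\mathrm{pa}(i)},b_{S_i})\le\mathbb E_\tau\Big[\theta_B+\sum_i\ell[z_i]\Big]+\frac{307}{K^2}\sum_i\Delta_i.\tag{10}$$

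**Rounding.** We use the threshold rounding of Lovász (1983). Choose $T\in\{0,\dots,m\}$ with $\Pr(T\ge j)=\beta_j$. The configuration $b^{(T)}$ has means $\beta_j$, and its pair moments are $\min(\beta_j,\beta_{j'})\ge\mathbb E_\tau[b_jb_{j'}]$. Since the model is attractive, passing from $\tau$ to $b^{(T)}$ does not decrease the expectation on the right of (10).

At each $b^{(t)}$ we have $\ell[z]=f(z)$, so (9) is exact variable elimination. Indeed, summing out $a_i$ contributes
$$f(z_i+J_ia_{\mathrm{pa}(i)})=f(z_i)+a_{\mathrm{pa}(i)}M_i$$
to the exponent. Thus $\theta_B+\sum_i\ell[z_i]=Q$ at these configurations, and the expectation in (10) is at most $\Phi_{AB}(\theta)$.

**Amortization.** Let $\phi(w)=w/(1+Kw)$. On $w\geq0$ it is concave, subadditive and at most $1/K$, and $\phi'(w)=(1+Kw)^{-2}$. Since $\sigma'\le\min(\sigma,1-\sigma)$,
$$w_{ij}-w'_{ij}=\int_{I_{ij}}\big(1-\sigma(u+J_i)+\sigma(u)\big)\,du\ge\int_{I_{ij}}\big(\sigma'(u+J_i)+\sigma'(u)\big)\,du.$$
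Concavity and then subadditivity give
$$\Delta_i\le\sum_j\phi'(w_{ij})(w_{ij}-w'_{ij})\le\sum_j\big[\phi(w_{ij})-\phi(w'_{ij})\big]\le\sum_j\Big[\phi(J_{ij})+\sum_{c:\,\mathrm{pa}(c)=i}\phi(w'_{cj})-\phi(w'_{ij})\Big].$$
The sum over $i$ telescopes, leaving $\sum_i\Delta_i\le\sum_{i\in A,\,j\in B}\phi(J_{ij})\le n/K$. Substituting into (10) and (8) proves the theorem. □

Theorem 5.3 concerns tightness rather than running time. The relaxation (8) ranges over all small subsets of $B$, and we have not optimized the constants.

## 6 CONNECTIONS TO TRW AND SEARCH

**The original TRW bound.** Liu and Ihler (2011a) use the entropy
$$\sum_{i\in A}H(x_i)-\sum_{(ij)}\rho_{ij}I(x_i;x_j),$$
where $\rho$ is the vector of edge appearance probabilities of a random $A$-$B$ subtree. On the chain, these subtrees are the edge sets in which each connected run of sum nodes carries at most one crossing edge.

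A type-I subtree has the whole sum chain and one crossing edge. The maximal type-II subtree has all the crossing edges and no others. In their experiments, splitting the weight evenly between the two types worked better than using type I alone. The even split is essentially optimal in the worst case.

**Proposition 6.1.** *On the chain, the even split has gap at most $\frac n2\log d$. There is a model on which every choice of $A$-$B$ subtree weights has gap at least $(n-1)\log\lfloor\sqrt d\rfloor$.*

*Proof.* Let $q$ be the Markov extension of the edge marginals. Its leaves are independent given $a$, and $b_i$ depends only on $a_i$, so $H_q(a|b)\ge H_q(a)-\sum_iI(a_i;b_i)$. The even split therefore satisfies
$$\hat H\le\tfrac12H_q(a)+\tfrac12\sum_i\big[H(a_i)-I(a_i;b_i)\big]\le\tfrac12H_q(a|b)+\tfrac n2\log d,$$
and (1) gives the first claim.

For the second, let $m=\lfloor\sqrt d\rfloor$. Impose $a_i=(r_{i-1},r_i)\in\mathbb Z_m^2$ and $b_i=r_i-r_{i-1}$, so that $\Phi_{AB}=\log m$. For uniform $r_0,\dots,r_n$, each $H(a_i)$ is $2\log m$ and each edge has mutual information $\log m$. An $A$-$B$ subtree has at most $n$ edges, so the TRW bound is at least $n\log m$. □

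**Tuning the weights.** For $d\ge3$, the fixed entropies of Theorem 5.1 are within a constant factor of the best tuned ones in the worst case. For $d=2$, tuning is essential.

**Proposition 6.2.** *For every fixed valid level-$k$ entropy on the binary chain, some $\theta$ has gap at least $\frac12\lfloor n/(2k)\rfloor\log2$.*

*Proof.* Use blocks of length $2k$ in which all sum nodes are equal. In each block, one leaf chosen uniformly at random copies their value, and the other leaves are pinned. The distribution in which the common value is a fair bit is optimal. An opening term in (4) has mutual information $\log2$ unless $W_t$ contains the chosen leaf, which happens with probability at most $\frac12$. The opening terms of each block have total weight at least 1, so averaging over the choices proves the claim. □

**Branch-and-bound.** Exact solvers branch on max variables and prune with variational bounds (Marinescu et al., 2014). Consider a search tree in which each branching fixes one max variable. Each node may use its own valid function of the entropies of at most $k$ variables. The search *certifies error $\epsilon$* if every leaf has bound at most $\Phi_{AB}+\epsilon$.

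**Proposition 6.3.** *Let $n\ge2k+2$. There is a chain with binary max variables and eight-state sum variables on which certifying error $n\log2/(8k+8)$ requires at least $2^{n/8}$ search nodes.*

*Proof.* Use the blocks of Theorem 4.4 with $D=1$, $\mathbb F=\mathbb F_2$, $g_i=1$ and $L=2k+2$. There are $N\ge n/(2L)$ blocks.

Suppose at most $k+1$ leaves of a block are fixed. Condition $q$ and $q'$ on their values, and support $e$ on a free position outside $P$. The proof of Theorem 4.4 applies unchanged, and the block contributes $\log2$ to the bound. In the remaining blocks, take $q'=q$.

At depth at most $n/8$, fewer than $N/2$ blocks have $k+2$ or more fixed leaves. The bound there exceeds $\Phi_{AB}+\frac N2\log2$, so the node must be branched. □

The exponent does not improve with $k$. The proposition concerns tree search, and does not cover solvers that detect independence from the numerical values of the potentials.

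## 7 CONCLUSION

We have determined how much optimized weights and larger regions can tighten conditional entropy bounds for marginal MAP on trees. The worst-case gap per crossing edge is of order $\log d/k$ with three or more states, and of order $1/k^3$ with two. The hidden Markov chain attains both rates.

Open questions include the sharp constants for fixed $d$, whether nonconcave functions of local entropies help when $d<8$, and whether a fast message passing scheme can find regions that attain the cubic rate.
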